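\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Jf}{\mathrm{J}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Optimal Rates for Differentially Private\\ Smooth Minimax Optimization over Polytopes}
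\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of smooth stochastic convex-concave saddle-point problems over high-dimensional simplices under $(\epsilon,\delta)$-differential privacy (DP). Let $d$ be the dimension, $L$ the gradient sensitivity and $H$ the smoothness in the $\ell_1$ norm. The number of samples needed for expected strong duality gap $\alpha$ is
\[
\Theta\left(\frac{L^2\log d}{\alpha^2}+\frac{L\log d}{\alpha\epsilon}\min\Big\{K,\sqrt{K\log(1/\delta)}\Big\}\right),\qquad K=\frac{H^2\log d}{\alpha^2},
\]
with no hidden logarithmic factors. With $n$ samples, privacy therefore costs $(n\epsilon)^{-1/2}$ under approximate DP and $(n\epsilon)^{-1/3}$ under pure DP. The best previous rate under approximate DP was $(n\epsilon)^{-1/3}$, and faster rates required second-order smoothness. Our algorithm makes one pass over the data and works on any polytope. Next, we study private convex optimization over a polytope with $m$ smooth expectation constraints. We show that sampling vertices from one entropy-regularized empirical solution needs $\tilde O\big(\frac{L^2}{\alpha^2\epsilon}+\frac{L\sqrt H}{\alpha^{3/2}\epsilon}\big)$ samples, with polylogarithmic dependence on $m$ and on the number of vertices. Both terms are optimal up to logarithmic factors.
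\end{abstract}

\section{Introduction}
Many learning tasks are games between a model and an opponent who looks for its weaknesses. Let $\cX$ and $\cY$ be the decision sets of the two players, let $\cP$ be an unknown data distribution, and let $f(x,y;z)$ be convex in $x$ and concave in $y$. The stochastic saddle-point problem is
\begin{equation}\label{eq:ssp}
\min_{x\in\cX}\max_{y\in\cY}\big\{F(x,y):=\E_{z\sim\cP}f(x,y;z)\big\}.
\end{equation}
When the opponent chooses among $m$ convex losses $\ell_1,\dots,\ell_m$, we obtain
\begin{equation}\label{eq:max}
\min_{x\in\cX}\max_{j\in[m]}\big\{F_j(x):=\E_{z\sim\cP}\ell_j(x;z)\big\},
\end{equation}
which is the feasibility form of convex optimization with $m$ expectation constraints.

The decision sets are often simplices or $\ell_1$ balls of very large dimension. In synthetic data generation, one player chooses a distribution over possible records and the other a distribution over queries. In fair or robust sparse regression, one chooses a predictor of small $\ell_1$ norm and the other chooses weights on many overlapping subpopulations. These applications involve personal data, so we would like to solve them under differential privacy (DP). Adding noise to every coordinate costs a polynomial factor in the dimension $d$. The aim in this setting is to pay only $\mathrm{polylog}(d)$.

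For smooth minimization this aim has been met, and the optimal cost of privacy with $n$ samples is $\tilde\Theta((n\epsilon)^{-2/3})$ \cite{TTZ15,AFKT21}. For smooth saddle points, Gonz\'alez, Guzm\'an and Paquette \cite{GGP24} gave the first nearly dimension-independent guarantee. Omitting the dependence on $\delta$, their expected duality gap is $\sqrt{\log (d)/n}+(\log^{3/2}(d)/(n\epsilon))^{1/3}$. They improve the exponent to $2/5$ for second-order smooth losses, and under that assumption they reach $1/2$ with constant success probability. Lower bounds for query release \cite{BUV14} exclude any exponent above $1/2$. To our knowledge, the optimal rate for smooth losses has remained open. In this paper we determine it.

\subsection{Contribution}
Let $L$ bound the change in the gradient caused by changing a data point, and let $H$ be the smoothness parameter.

Our first result is a single-pass algorithm for \eqref{eq:ssp} over any polytope (Theorem~\ref{thm:ssp}). On two $d$-dimensional simplices, its expected strong duality gap is
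\[
O\bigg(L\sqrt{\frac{\log d}{n}}+\Big(\frac{LH\log^{3/2}(d)\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{1/2}\bigg)
\]
whenever this bound is at most $\min\{L,H\}$. This improves all three rates of \cite{GGP24} and needs only first-order smoothness. Under pure DP, the same algorithm has privacy term $(LH^2\log^2(d)/(n\epsilon))^{1/3}$.

As in \cite{GGP24}, we evaluate gradients only at averages of randomly drawn vertices, so the privacy cost is governed by the number of draws. For accuracy $\alpha$, their rate corresponds to about $\alpha^{-4}$ draws. We use $O(\alpha^{-2}\log d)$ draws in total. The reason is that we never compare the gradient at a sampled point with the gradient at its mean. We analyze mirror prox on the \emph{expected sampled gradient}, which is again a Lipschitz operator, and we measure regret at the sampled points themselves.

Next, we treat problem \eqref{eq:max} when the curvature $H$ may be much larger than $L$ (Theorem~\ref{thm:max}). We solve one entropy-regularized empirical problem and release vertices drawn from its solution. The excess risk is $\tilde O\big(L/\sqrt{n\epsilon}+(L\sqrt H/(n\epsilon))^{2/3}\big)$, the sum of the rates for linear constraints and for a single smooth loss. The privacy proof uses two stability estimates: the privacy loss of a draw has a small second moment, and a larger but still controlled maximum. We deduce the same rate for constrained optimization without Slater's condition (Corollary~\ref{cor:con}).

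Finally, we prove lower bounds for both problems (Theorem~\ref{thm:lb}). For $d\ge(H/\alpha)^3$ and polynomially small $\delta$, including $\delta=0$, the first algorithm is optimal up to a universal constant, jointly in $d,\alpha,\epsilon,\delta,L$ and $H$. In particular, pure and approximate DP have different exponents. The second algorithm is optimal up to logarithmic factors.

\subsection{Related Work}
Private stochastic saddle points were first studied in Euclidean geometry. Noisy extragradient methods appear in \cite{BG24}, and the optimal strong gap was obtained in \cite{BGM23} and extended to $\ell_p/\ell_q$ geometries in \cite{BGM24}. The latter rates contain a term $\sqrt d/(n\epsilon)$. Without smoothness, such a term is unavoidable even for minimization over the $\ell_1$ ball \cite{AFKT21}. The work closest to ours is \cite{GGP24}. From it we take the use of vertex sampling for nonlinear losses, its privacy accounting through the exponential mechanism \cite{MT07}, and a Maurey-type bound on function values that we reprove in Section~\ref{sec:max}.

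Bilinear games underlie private query release and private linear programming \cite{HR10,HRU13,HRRU14}. Tight lower bounds for query release are given in \cite{BUV14,LT25}. For $\delta>0$ and $L\asymp H$, they already yield the privacy term of Theorem~\ref{thm:lb}(a) in their parameter ranges. Our lower bound also separates $L$ from $H$ and covers pure DP and curved losses. Its proof uses the Beta-prior fingerprinting argument of \cite{SU17} and the group privacy argument of \cite{SU16}.

Outside privacy, vertex sampling for matrix games goes back to \cite{GK95}. Mirror prox is due to \cite{Nem04}, its stochastic version to \cite{JNT11}, and its combination with vertex sampling for bilinear problems to \cite{JKN13}. In the bilinear case the sampled gradients are unbiased, which fails for our losses. Non-private stochastic constraints without Slater's condition are studied, for example, in \cite{YLL26}.

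Our second algorithm relies on the stability of regularized saddle points \cite{ZHWZ21}. Zhou and Bassily \cite{ZB24} applied this to worst-group risk over a Euclidean domain, with Gaussian output perturbation and a resulting factor $\sqrt d$. We use their entropic smoothing of the maximum and their generalization argument, which applies a high-probability stability bound \cite{FV19,BKZ20} to each loss and then takes a union bound.

\section{Preliminaries}\label{sec:prelim}
All domains are polytopes. We write $V$ for the vertex set and $N=|V|$, and assume $N\ge3$. The ambient space has a norm $\norm{\cdot}$ with dual $\norm{\cdot}_*$. In the upper bounds we scale the norm so that the domain has diameter at most $1$. For diameter $\rho$, replace $L$ by $L\rho$ and $H$ by $H\rho^2$. For the simplex $\Delta_d$ and for $\Delta_d\times\Delta_d$ with the $\ell_1$ norm, this changes only constants. The dataset consists of $n$ i.i.d.\ draws from $\cP$. Logarithms are natural unless a base is shown, and $0<\epsilon\le1$, $0\le\delta\le1/3$ throughout.

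\paragraph{Saddle-point problems:} Let $\cW=\cX\times\cY$ and $w=(x,y)$. Define $g(w;z)=(\nabla_xf,-\nabla_yf)(w;z)$ and $G(w)=\E_z\,g(w;z)$.
\begin{defn}
A differentiable convex-concave loss $f$ is \emph{$(L,H)$-regular} if, for all $w,w',z,z'$,
\[
\norm{g(w;z)-g(w;z')}_*\le L,\qquad \norm{g(w;z)-g(w';z)}_*\le H\norm{w-w'}.
\]
\end{defn}
Every $(L/2)$-Lipschitz, $H$-smooth convex-concave loss is $(L,H)$-regular. The \emph{strong duality gap} is $\Gap(x,y)=\max_{y'}F(x,y')-\min_{x'}F(x',y)$. Convexity and concavity give $F(x_t,y')-F(x',y_t)\le\ip{G(w_t)}{w_t-(x',y')}$ for any $w_t=(x_t,y_t)$, and hence
\begin{equation}\label{eq:cert}
\Gap\Big(\frac1T\sum_{t=1}^Tw_t\Big)\le\max_{u\in V}\frac1T\sum_{t=1}^T\ip{G(w_t)}{w_t-u}.
\end{equation}

\paragraph{Vertex sampling:} For a distribution $p$ on $V$, let $\bar p=\sum_up(u)u$ be its mean. Let $\Avg_k(p)$ be the law of the average of $k$ independent draws from $p$. We write $\Jf(p,q)=\KL(p\|q)+\KL(q\|p)$. Pinsker's inequality gives $\KL(p\|q)\ge2\TV(p,q)^2$ and $\Jf(p,q)\ge\norm{p-q}_1^2$.

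\paragraph{Concentration:} A variable $Y$ is \emph{$\sigma^2$-sub-Gaussian} if $\E e^{tY}\le e^{t^2\sigma^2/2}$ for all real $t$. The expected maximum of $N$ such variables is at most $\sqrt{2\sigma^2\log N}$. If a function of independent variables has bounded differences $c_i$, then its deviation from its mean is $\frac14\sum_ic_i^2$-sub-Gaussian (Hoeffding, McDiarmid).

\paragraph{Differential privacy \cite{DMNS06}:} Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$. For datasets that differ in $\nu$ records, the inequality then holds with parameters $(\nu\epsilon,\nu e^{\nu\epsilon}\delta)$. Define
\[
\Gamma_\delta(K)=\min\big\{K,\sqrt{K\log(1/\delta)}\big\},\qquad\Gamma_0(K)=K.
\]
An adaptive composition of $r$ mechanisms, each $(\epsilon_0,0)$-DP, is both $(r\epsilon_0,0)$-DP and $(\epsilon_0\sqrt{2r\log(1/\delta)}+r\epsilon_0(e^{\epsilon_0}-1),\delta)$-DP \cite{DRV10}. It is therefore $(\epsilon,\delta)$-DP whenever
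\begin{equation}\label{eq:comp}
\epsilon_0\le\epsilon/(4\Gamma_\delta(r)).
\end{equation}

\paragraph{Stability:} We use the following generalization bound.
\begin{lem}[\cite{BKZ20}, sharpening \cite{FV19}]\label{lem:bkz}
Let $|\ell|\le L$ and $n\ge2$. Let $S\mapsto x_S$ be a deterministic map with $|\ell(x_S;z)-\ell(x_{S'};z)|\le\gamma$ for all neighbors $S,S'$ and all $z$. For $0<\beta\le1/3$, with probability at least $1-\beta$, the population and empirical risks of $x_S$ differ by $O\big(\gamma\log(n)\log(1/\beta)+L\sqrt{\log(1/\beta)/n}\big)$.
\end{lem}

\section{Vertex-Sampled Mirror Prox}\label{sec:ssp}
This section gives the optimal algorithm for \eqref{eq:ssp}. It keeps exponential weights on the vertices of $\cW$ and reveals them only through random draws.

Suppose a point is replaced by the average of $k$ drawn vertices. For a smooth loss, the gradient at the average can have bias of order $H/\sqrt k$. An analysis that pays for this bias needs $k\approx\alpha^{-2}$ draws in every step. Our analysis pays only for the variance of the sampled gradient and for its correlation with the sampled point. Both are of order $1/k$. It then suffices to take $O(\alpha^{-1}\log N)$ extragradient steps with $O(\alpha^{-1})$ draws each.

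\subsection{Algorithm description}
Each round of Algorithm~\ref{alg:mp} has two half-steps. The first uses draws from $p_t$ to form a look-ahead distribution $q_t$. The second uses draws from $q_t$ to update $p_t$. Every half-step reads a new batch of data. The output averages the sampled points $w_t$.

\begin{algorithm}[h]
\caption{Vertex-Sampled Mirror Prox}\label{alg:mp}
\begin{algorithmic}
\State {\bfseries Input:} disjoint batches $S_1,\dots,S_{2T}$ of $b$ records each, step size $\eta$, number of draws $k$.
\State {\bfseries Initialize} $p_1$ as the uniform distribution on $V$.
\For{$t=1,\dots,T$}
\State Draw $v_t\sim\Avg_k(p_t)$ and let $h_t=\frac1b\sum_{z\in S_{2t-1}}g(v_t;z)$.
\State Let $q_t(u)\propto p_t(u)\exp(-\eta\ip{h_t}{u})$ for $u\in V$.
\State Draw $w_t\sim\Avg_k(q_t)$ and let $g_t=\frac1b\sum_{z\in S_{2t}}g(w_t;z)$.
\State Let $p_{t+1}(u)\propto p_t(u)\exp(-\eta\ip{g_t}{u})$ for $u\in V$.
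\EndFor
\State {\bfseries Output:} $\hat w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ssp}
Let $f$ be $(L,H)$-regular, let $0<\alpha\le\min\{L,H\}$, and put $K=H^2\log (N)/\alpha^2$. Set
\[
\eta=\frac1H,\quad k=\Big\lceil\frac{7H}{\alpha}\Big\rceil,\quad T=\Big\lceil\frac{4H\log N}{\alpha}\Big\rceil,\quad b=\Big\lceil\frac{3L^2}{H\alpha}+\frac{320L\,\Gamma_\delta(K)}{H\epsilon}\Big\rceil.
\]
Then Algorithm~\ref{alg:mp} is $(\epsilon,\delta)$-DP and satisfies $\E[\Gap(\hat w)]\le\alpha$, with expectation over the data and the draws. Its sample size is
\[
n=2Tb=O\left(\frac{L^2\log N}{\alpha^2}+\frac{L\log N}{\alpha\epsilon}\,\Gamma_\delta(K)\right).
\]
\end{thm}

\paragraph{Remarks:}
\begin{itemize}[leftmargin=*,topsep=0pt]
\item The algorithm evaluates one gradient per record. On $\Delta_d\times\Delta_d$ we have $N=d^2$, and the weights factor into two vectors of length $d$.
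\item The proof bounds the right side of \eqref{eq:cert} and does not use that $g$ comes from a loss. For a monotone operator, it therefore also gives the variational inequality guarantee $\E\max_{u\in\cW}\ip{G(u)}{\hat w-u}\le\alpha$.
\end{itemize}

The analysis is built around the expected sampled gradient
\[
G_k(p)=\E_{w\sim\Avg_k(p)}G(w).
\]
Our first lemma collects the three properties of sampling that we need. Its proof is in Appendix~\ref{app:sampling}.

\begin{lem}\label{lem:sampling}
Let $p,q$ be distributions on $V$. Let $w\sim\Avg_k(p)$, and let $\hat g$ be the average of $g(w;z)$ over $b$ fresh records. Put $\sigma^2=\frac{H^2}{4k}+\frac{L^2}{4b}$. Then:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $\norm{G_k(p)-G_k(q)}_*\le H\cdot\TV(p,q)$;
\item $\ip{\hat g-G_k(p)}{a}$ is $\sigma^2$-sub-Gaussian for every fixed $a$ with $\norm a\le1$;
\item $\E\ip{G(w)}{w-\bar p}\le H/k$.
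\end{enumerate}
\end{lem}

The next lemma controls one round. The usual analysis of stochastic mirror prox would bound the noise by its maximum over vertices and lose a factor $\log N$. We average over vertices instead, which requires care because $q_t$ depends on the noise in $h_t$. The proof is in Appendix~\ref{app:step}.

\begin{lem}\label{lem:step}
If $\eta H\le1$, then $\E\big[\KL(q_t\|p_{t+1})-\KL(q_t\|p_t)\big]\le3\eta^2\sigma^2$ for every $t$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:ssp}]
Since $\alpha\le H$ and $\log N\ge1$, we have $k\le8H/\alpha$ and $T\le5H\log(N)/\alpha$. Also $\Gamma_\delta(K)\ge\sqrt K\ge H/\alpha\ge H/L$, so the expression rounded up in the definition of $b$ is at least $1$. The bound on $n$ follows.

\medskip\noindent\textbf{Privacy:} The output is a function of $2Tk\le80K$ vertex draws. Consider one draw and fix all earlier ones. Its distribution is proportional to $\exp(-\eta\ip\theta u)$, where $\theta$ is a sum of gradient averages over disjoint batches, evaluated at points that are now fixed. Changing one record moves $\theta$ by at most $L/b$ in the dual norm. The log-ratio of the two distributions therefore varies by at most $\eta L/b$ over $V$. Its range contains a nonnegative and a nonpositive value, so its absolute value is at most
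\[
\frac{\eta L}{b}\le\frac{\epsilon}{320\,\Gamma_\delta(K)}\le\frac{\epsilon}{4\Gamma_\delta(2Tk)}.
\]
Privacy follows from \eqref{eq:comp}.

\medskip\noindent\textbf{Utility:} We have $\log\frac{p_{t+1}(u)}{p_t(u)}=-\eta\ip{g_t}u+c_t$ with $c_t$ independent of $u$. Averaging this over $u\sim q_t$ and subtracting gives
\[
\eta\ip{g_t}{\bar q_t-u}=\log\frac{p_{t+1}(u)}{p_t(u)}+\KL(q_t\|p_{t+1})-\KL(q_t\|p_t).
\]
The first term on the right telescopes to at most $\log N$ for every $u$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:regret}
\E\max_{u\in V}\frac1T\sum_{t=1}^T\ip{g_t}{\bar q_t-u}\le\frac{\log N}{\eta T}+3\eta\sigma^2.
\end{equation}
Now write
\[
\ip{G(w_t)}{w_t-u}=\ip{g_t}{\bar q_t-u}+\ip{G(w_t)}{w_t-\bar q_t}+\ip{G(w_t)-g_t}{\bar q_t-u}.
\]
The second term has expectation at most $H/k$ by Lemma~\ref{lem:sampling}(c). For fixed $u$, the third term is $\frac{L^2}{4b}$-sub-Gaussian given everything up to the draw of $w_t$, because $S_{2t}$ is fresh. Its average over $t$ is thus $\frac{L^2}{4bT}$-sub-Gaussian. Combining these facts with \eqref{eq:cert} and \eqref{eq:regret},
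\[
\E[\Gap(\hat w)]\le\frac{H\log N}{T}+\frac{7H}{4k}+\frac{3L^2}{4Hb}+L\sqrt{\frac{\log N}{2bT}}.
\]
Each term is at most $\alpha/4$. For the last one, use $bT\ge12L^2\log(N)/\alpha^2$.
\end{proof}

\section{Many Constraints using Regularized Sampling}\label{sec:max}
We turn to problem \eqref{eq:max}, and $V$ now denotes the vertex set of $\cX$. Assume that each $\ell_j(\cdot;z)$ is convex on $\cX$, that $|\ell_j|\le L$ and $\norm{\nabla\ell_j}_*\le L$, and that $\nabla\ell_j(\cdot;z)$ is $H$-Lipschitz. One record may affect all $m$ losses. Let $R(x)=\max_jF_j(x)$, and let $\hat F_j$ be the empirical counterpart of $F_j$.

Theorem~\ref{thm:ssp} applies to $\sum_j\lambda_j\ell_j(x;z)$ on $\cX\times\Delta_m$ and needs $\tilde O(L(L+H)/(\alpha^2\epsilon))$ samples. Algorithm~\ref{alg:reg} obtains the optimal dependence on $H$.

\begin{algorithm}[h]
\caption{Regularized Sampling}\label{alg:reg}
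\begin{algorithmic}
\State {\bfseries Input:} dataset $S$, regularization parameter $\mu$, number of draws $k$.
\State Let $p_S$ be the distribution $p$ on $V$ that minimizes
\[
\mu\log\sum_{j=1}^m\exp\big(\hat F_j(\bar p)/\mu\big)+\mu\sum_{u\in V}p(u)\log p(u).
\]
\State {\bfseries Output:} $\hat x\sim\Avg_k(p_S)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:max}
Let $0<\alpha\le L$, $\delta>0$ and $\beta\in(0,1)$. Put $\Lambda=\log(Nm/\beta)$, $\mu=\alpha/(4\Lambda)$ and $k=\lceil2H/\alpha+8L^2\Lambda/\alpha^2\rceil$. There is a universal constant $C$ such that, if
\[
n\ge C\left[\frac{L^2\Lambda^2}{\alpha^2}\log\frac{eL\Lambda}{\alpha}+\frac{\log(1/\delta)}{\epsilon}\Big(\frac{L^2\Lambda^2}{\alpha^2}+\frac{L\sqrt H\Lambda^{3/2}}{\alpha^{3/2}}\Big)\right],
\]
then Algorithm~\ref{alg:reg} is $(\epsilon,\delta)$-DP, and $R(\hat x)\le\min_{x\in\cX}R(x)+\alpha$ with probability at least $1-\beta$.
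\end{thm}

\paragraph{Remark:} With $\beta=\alpha/(2L)$, the expected excess risk is at most $2\alpha$. By Theorem~\ref{thm:lb}(b), the sample size is optimal up to logarithmic factors.

\medskip
Both guarantees follow from the next lemma, proved in Appendix~\ref{app:stab}. Applying composition to its pointwise bound alone would lose a polynomial factor in $1/\alpha$. We use the two bounds together through Bernstein's inequality.

\begin{lem}\label{lem:stab}
Let $\mu\le L$, $\Delta=\frac{3L}{\mu n}\le1$ and $Q=\frac L\mu+\sqrt{H/\mu}$. For all neighbors $S,S'$,
\[
\Jf(p_S,p_{S'})\le\Delta^2\qquad\text{and}\qquad\max_{u\in V}\log\frac{p_S(u)}{p_{S'}(u)}\le5Q\Delta.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
\textbf{Privacy:} Our parameters satisfy $L/\mu\ge4$ and $k\le1+\frac{H}{2\mu}+\frac{L^2}{2\mu^2}\le Q^2$. For $C$ large enough, the condition on $n$ gives $Q\Delta\le\epsilon/(8\log(1/\delta))$, so Lemma~\ref{lem:stab} applies.

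Let $Y=\log(p_S(u)/p_{S'}(u))$ with $u\sim p_S$. Then $\E Y\le\Delta^2$ and $Y\le5Q\Delta\le1$. Since $y(1-e^{-y})\ge y^2/2$ for $y\le1$,
\[
\E Y^2\le2\,\E[Y(1-e^{-Y})]=2\,\Jf(p_S,p_{S'})\le2\Delta^2.
\]
The privacy loss of the $k$ draws is a sum of $k$ independent copies of $Y$. By Bernstein's inequality, with probability at least $1-\delta$ it is at most
\[
k\Delta^2+2\Delta\sqrt{k\log(1/\delta)}+5Q\Delta\log(1/\delta)\le\frac\epsilon{64}+\frac\epsilon4+\frac{5\epsilon}8\le\epsilon.
\]
This holds for every ordered pair of neighbors, which implies $(\epsilon,\delta)$-DP.

\medskip\noindent\textbf{Utility:} Let $x_S=\bar p_S$ and let $x^*$ minimize $R$. Compare $p_S$ with any distribution of mean $x^*$. The smoothed maximum exceeds the maximum by at most $\mu\log m$, and entropy lies in $[0,\log N]$. Hence
\[
\max_j\hat F_j(x_S)\le\max_j\hat F_j(x^*)+\mu\log(Nm)\le\max_j\hat F_j(x^*)+\alpha/4.
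\]
By Lemma~\ref{lem:stab}, $\norm{x_S-x_{S'}}\le\TV(p_S,p_{S'})\le\Delta$. As in \cite{ZB24}, apply Lemma~\ref{lem:bkz} to each $\ell_j$, with $\gamma=L\Delta$ and failure probability $\beta/(3m)$. Apply Hoeffding's inequality to each $\hat F_j(x^*)$ with the same failure probability. With probability at least $1-2\beta/3$,
\[
R(x_S)-R(x^*)\le\frac\alpha4+O\Big(L\Delta\Lambda\log n+L\sqrt{\Lambda/n}\Big)\le\frac\alpha2,
\]
where the last step uses the first term in the condition on $n$.

It remains to account for sampling. Fix $S$, let $u_1,\dots,u_k$ be the draws, and set $x_i=x_S+\frac1k\sum_{l\le i}(u_l-x_S)\in\cX$. This is a martingale with increments of norm at most $1/k$. Smoothness gives $\E F_j(x_i)\le\E F_j(x_{i-1})+H/(2k^2)$, so $\E F_j(\hat x)\le F_j(x_S)+H/(2k)$. Moreover, $F_j(\hat x)$ has bounded differences $L/k$ in the draws. With probability at least $1-\beta/3$, we therefore have for all $j$
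\[
F_j(\hat x)\le F_j(x_S)+\frac H{2k}+L\sqrt{\frac{\Lambda}{2k}}\le F_j(x_S)+\frac\alpha2.\qedhere
\]
\end{proof}

Bisection on the objective value extends the result to constrained optimization. The details are in Appendix~\ref{app:con}.

\begin{cor}\label{cor:con}
Let $\ell_0,\dots,\ell_m$ satisfy the assumptions of this section, and let $0<\alpha\le L$ and $\delta>0$. Suppose the problem $\OPT=\min\{F_0(x):x\in\cX,\ F_j(x)\le0\ \forall j\in[m]\}$ is feasible. There is an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-\beta$, returns $x$ with $F_0(x)\le\OPT+4\alpha$ and $F_j(x)\le3\alpha$ for all $j\in[m]$. It uses $\tilde O\big(\frac{L^2}{\alpha^2\epsilon}+\frac{L\sqrt H}{\alpha^{3/2}\epsilon}\big)$ samples, where $\tilde O$ hides factors polylogarithmic in $N,m,L/\alpha,1/\beta$ and $1/\delta$.
\end{cor}

\section{Lower Bounds}\label{sec:lb}
In this section the domains are simplices with the $\ell_1$ norm. The \emph{sample complexity} of a class of losses is the least $n$ such that each member admits an $(\epsilon,\delta)$-DP algorithm with expected error at most $\alpha$ under every $\cP$.

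\begin{thm}\label{thm:lb}
\leavevmode
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item Let $\alpha\le\min\{L,H\}/16$, $d\ge(H/\alpha)^3$, $K=H^2\log(d)/\alpha^2$ and $0\le\delta\le10^{-6}\epsilon^2/K$. For $(L,H)$-regular losses on $\Delta_d\times\Delta_d$, with error measured by the strong duality gap, the sample complexity is
\[
\Omega\left(\frac{L^2\log d}{\alpha^2}+\frac{L\log d}{\alpha\epsilon}\,\Gamma_\delta(K)\right).
\]
\item Let $\alpha\le L/64$, $d\ge\max\{(L/\alpha)^3,(H/\alpha)^2\}$, $K'=L^2\log(d)/\alpha^2+H/\alpha$ and $0\le\delta\le10^{-6}\epsilon^2/K'$. For the losses of Section~\ref{sec:max} on $\Delta_d$ with $m=d$, with error $R(x)-\min R$, the sample complexity is $\Omega\big(\frac{L\log d}{\alpha\epsilon}\Gamma_\delta(K')\big)$.
\end{enumerate}
\end{thm}

\paragraph{Remarks:}
\begin{itemize}[leftmargin=*,topsep=0pt]
\item The losses in part (a) are $O(L+H)$-Lipschitz. So Theorem~\ref{thm:ssp} is also tight for the class of $L$-Lipschitz, $H$-smooth losses whenever $H=O(L)$.
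\item Some polynomial lower bound on $d$ is necessary, since the dimension-dependent rates of \cite{BGM24} are better for small $d$.
\end{itemize}

Our instances force the algorithm to solve many selection problems at once. Partition $[d]$ into $B$ blocks, and let $\omega(x)\in\Delta_B$ be the vector of block masses of $x\in\Delta_d$. Define the overflow
\[
o(x)=\sum_{i=1}^B\big(\omega_i(x)-2/B\big)_+.
\]
Call a continuous function $\pi:\Delta_d\to\mathbb R$ \emph{balancing} if $\pi(x)\ge8\alpha\,o(x)$ for all $x$, and $\pi(x)=0$ whenever all block masses equal $1/B$. The following lemma is proved in Appendix~\ref{app:select}.

\begin{lem}\label{lem:select}
Let $\alpha\le L/16$ and $\delta\le10^{-6}\epsilon^2/B$. Suppose every block has at least $2\cdot4^s$ coordinates, for an integer $s\ge1$, and let $\pi$ be balancing. For a distribution $\cP$ on $\{-1,1\}^d\cup\{0\}$, put
\[
\Phi(x)=\pi(x)-\frac L2\ip{x}{\E_{z\sim\cP}z}.
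\]
Any $(\epsilon,\delta)$-DP algorithm whose output satisfies $\E\Phi(x)-\min_{\Delta_d}\Phi\le\alpha$ for every $\cP$ needs $n=\Omega\big(\frac{Ls}{\alpha\epsilon}\Gamma_\delta(B)\big)$ samples.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\textbf{Part (a):} Let $r=\lfloor H^2/(256\alpha^2)\rfloor\ge1$, $s=\lfloor\log_8(d/(64r))\rfloor$ and $B=rs$. Since $d/(64r)\ge4d^{1/3}\ge64$, we have $s=\Theta(\log d)$, $B=\Theta(K)$ and $B\le K$. Since $d\ge64r8^s$, we can partition $[d]$ into $B$ blocks of size at least $2\cdot4^s$.

By Lemma~\ref{lem:kashin} in Appendix~\ref{app:aux}, there are $a_1,\dots,a_{64r}\in\{-1,1\}^r$ such that the average of $|\ip{a_i}v|$ over $i$ is at least $\norm v_2/4$ for every $v\in\mathbb R^r$. Let $A$ have one row $(\tau_1a_i,\dots,\tau_sa_i)$ for each $i\in[64r]$ and $\tau\in\{-1,1\}^s$. There are $64r2^s\le d$ such rows, and we repeat rows so that $A\in\{-1,1\}^{d\times B}$. For $v=(v^1,\dots,v^s)\in(\mathbb R^r)^s$,
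\begin{equation}\label{eq:embed}
\max_j(Av)_j=\max_i\sum_{l=1}^s|\ip{a_i}{v^l}|\ge\frac14\sum_{l=1}^s\norm{v^l}_2\ge\frac{\norm v_1}{4\sqrt r}.
\end{equation}
Define $v(x)=\omega(x)-\frac1B\mathbf 1$ and
\[
f(x,y;z)=H\ip y{Av(x)}-\frac L2\ip zx.
\]
This loss is $(L,H)$-regular. We have $\max_yF(x,y)=\Phi(x)$ with $\pi(x)=H\max_j(Av(x))_j$. Since $\norm{v(x)}_1\ge2o(x)$, inequality \eqref{eq:embed} gives $\pi(x)\ge Ho(x)/(2\sqrt r)\ge8\alpha\,o(x)$. So $\pi$ is balancing. As $\Gap(x,y)\ge\Phi(x)-\min\Phi$, Lemma~\ref{lem:select} gives the second term.

The first term is the usual non-private bound. Take $f=-\frac L2\ip zx$. Let $z\in\{-1,1\}^d$ have independent coordinates, with mean $4\alpha/L$ at a uniformly random index $j^*$ and mean zero elsewhere. The gap is $2\alpha(1-x_{j^*})$, so an index drawn from the output $x$ equals $j^*$ with probability at least $1/2$. The mutual information between $j^*$ and the data is at most $n(4\alpha/L)^2$. Fano's inequality gives $n(4\alpha/L)^2\ge\frac12\log d-\log2$.

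\medskip\noindent\textbf{Part (b):} Suppose first that $L^2\log(d)/\alpha^2\ge H/\alpha$. Use the construction above with $L/4$ in place of $H$, and let $\ell_j(x;z)=\frac L4(Av(x))_j-\frac L2\ip zx$. These losses are affine, and their values and gradients are bounded by $L$. Here $B=\Theta(K')$ and $B\le K'$, so Lemma~\ref{lem:select} gives the claim.

Otherwise let $B=\lfloor H/(8\alpha)\rfloor=\Theta(K')$ and $s=\lfloor\log_4(d/(2B))\rfloor=\Theta(\log d)$, and use blocks of size at least $2\cdot4^s$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(Bt-1)_+\}$. Then $\varphi(1/B)=0$ and $(t-2/B)_+\le\varphi(t)\le t$ for $t\ge0$. So $\pi(x)=8\alpha\sum_i\varphi(\omega_i(x))$ is convex and balancing. Its values and gradients are bounded by $8\alpha\le L/2$, and its gradient is Lipschitz with constant $8\alpha B\le H$. Let every $\ell_j(x;z)$ equal $\pi(x)-\frac L2\ip zx$ and apply Lemma~\ref{lem:select}.
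\end{proof}

\section{Conclusion}
We determined, up to constants, the sample complexity of private smooth saddle-point problems over high-dimensional simplices, under both pure and approximate DP. For optimization with many expectation constraints, we also determined the dependence on curvature up to logarithmic factors. Two refinements remain open: the exact logarithmic factors when the two players have very different dimensions, and the dependence on $H$ for general $L$-Lipschitz saddle-point losses with $H\gg L$.

\appendix

\section{Missing Proofs in Section~\ref{sec:ssp}}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}
\begin{proof}
(a) Couple the $k$ draws from $p$ and from $q$ so that each pair differs with probability $\TV(p,q)$. The two averages are then at expected distance at most $\TV(p,q)$, and $G$ is $H$-Lipschitz.

(b) Given $w$, the values $\ip{g(w;z)}a$ lie in an interval of length $L$. So $\ip{\hat g-G(w)}a$ is conditionally $\frac{L^2}{4b}$-sub-Gaussian. The function $\ip{G(w)}a$ has bounded differences $H/k$ in the draws, so $\ip{G(w)-G_k(p)}a$ is $\frac{H^2}{4k}$-sub-Gaussian. The two bounds on moment generating functions multiply.

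(c) We use the standard replace-one argument. Write $w=\frac1k\sum_iu_i$, and obtain $w^{(i)}$ by replacing $u_i$ with an independent copy. Then $w^{(i)}$ is independent of $u_i$, and $\norm{w-w^{(i)}}\le1/k$. Hence
\[
\E\ip{G(w)}{u_i-\bar p}=\E\ip{G(w)-G(w^{(i)})}{u_i-\bar p}\le H/k.
\]
Averaging over $i$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Condition on the rounds before $t$, and write $p=p_t$, $q=q_t$. Put
\[
\zeta=h_t-G_k(p),\qquad\xi=g_t-G_k(q),\qquad D=G_k(q)-G_k(p),
\]
so that $g_t-h_t=D+\xi-\zeta$. Define the convex function $\psi(\theta)=\log\E_{u\sim q}\exp\ip\theta{u-\bar q}$. Since $p_{t+1}(u)\propto q(u)\exp(-\eta\ip{g_t-h_t}u)$,
\[
\KL(q\|p_{t+1})=\psi(-\eta D+\eta\zeta-\eta\xi).
\]
First condition also on the first half-step, which fixes $q$, $D$ and $\zeta$. Move the expectation over $\xi$ inside the logarithm by Jensen's inequality, and apply Lemma~\ref{lem:sampling}(b) to $q$ with $a=u-\bar q$. Together with the convexity of $\psi$, this gives
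\begin{equation}\label{eq:split}
\E_\xi\,\KL(q\|p_{t+1})\le\psi(-\eta D+\eta\zeta)+\frac{\eta^2\sigma^2}2\le\frac12\psi(-2\eta D)+\frac12\psi(2\eta\zeta)+\frac{\eta^2\sigma^2}2.
\end{equation}

By Lemma~\ref{lem:sampling}(a), $\ip Du$ varies by at most $H\cdot\TV(p,q)$ over $V$. Hoeffding's lemma and Pinsker's inequality give
\begin{equation}\label{eq:drift}
\psi(-2\eta D)\le\tfrac12\eta^2H^2\,\TV(p,q)^2\le\KL(q\|p).
\end{equation}

To bound $\psi(2\eta\zeta)$, introduce the noiseless look-ahead $r(u)\propto p(u)\exp(-\eta\ip{G_k(p)}u)$, which depends only on $p$. Let
\[
\phi(s)=\log\E_{u\sim r}\exp\big(s\eta\ip\zeta{u-\bar r}\big).
\]
This function is convex and nonnegative. By Jensen's inequality and Lemma~\ref{lem:sampling}(b), $\E\phi(s)\le s^2\eta^2\sigma^2/2$. Since $q(u)\propto r(u)\exp(-\eta\ip\zeta u)$, we have $\phi'(-1)=\eta\ip\zeta{\bar q-\bar r}$ and
\[
\psi(2\eta\zeta)=\phi(1)-\phi(-1)-2\phi'(-1).
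\]
Convexity gives $-\phi'(-1)\le\phi(-2)-\phi(-1)$. Therefore $\psi(2\eta\zeta)\le\phi(1)+2\phi(-2)$, and $\E\psi(2\eta\zeta)\le\frac92\eta^2\sigma^2$. Substituting this and \eqref{eq:drift} into \eqref{eq:split} yields
\[
\E\,\KL(q\|p_{t+1})\le\E\,\KL(q\|p)+\tfrac{11}4\eta^2\sigma^2.\qedhere
\]
\end{proof}

\section{Missing Proofs in Section~\ref{sec:max}}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}
\begin{proof}
The objective of Algorithm~\ref{alg:reg} is strictly convex. Its minimizer has full support, because the entropy has infinite slope at the boundary. Write $p=p_S$ and $x=\bar p$. For weights $\lambda\in\Delta_m$, let $\hat F_\lambda=\sum_j\lambda_j\hat F_j$. The first-order conditions are
\[
\lambda_j\propto\exp(\hat F_j(x)/\mu),\qquad\theta=\nabla\hat F_\lambda(x),\qquad p(u)\propto\exp(-\ip\theta u/\mu).
\]
Let $p',x',\lambda',\theta'$ and $\hat F'_j$ be the same objects for $S'$. Denote the Bregman divergence of $\hat F_\lambda$ by $D_\lambda(a,c)=\hat F_\lambda(a)-\hat F_\lambda(c)-\ip{\nabla\hat F_\lambda(c)}{a-c}\ge0$. It is always computed on $S$.

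\medskip\noindent\textbf{The divergence bound:} The first-order conditions give
\[
\mu\,\Jf(p,p')=\ip{\theta'-\theta}{x-x'},\qquad\mu\,\Jf(\lambda,\lambda')=\sum_j(\lambda_j-\lambda'_j)\big(\hat F_j(x)-\hat F'_j(x')\big).
\]
If each $\hat F'_j$ is replaced by $\hat F_j$, including inside $\theta'=\sum_j\lambda_j'\nabla\hat F'_j(x')$, the two right sides add up to exactly $-D_\lambda(x',x)-D_{\lambda'}(x,x')$. The replacement changes values and gradients by at most $2L/n$. So, with $\Sigma=\Jf(p,p')+\Jf(\lambda,\lambda')$,
\[
\mu\Sigma+D_{\lambda'}(x,x')\le\frac{2L}n\big(\norm{x-x'}+\norm{\lambda-\lambda'}_1\big)\le\frac{3L}n\sqrt\Sigma=\mu\Delta\sqrt\Sigma.
\]
Here we used $\norm{x-x'}\le\TV(p,p')\le\sqrt\Sigma/2$ and $\norm{\lambda-\lambda'}_1\le\sqrt\Sigma$. It follows that
\begin{equation}\label{eq:three}
\Jf(p,p')\le\Sigma\le\Delta^2,\qquad\norm{\lambda-\lambda'}_1\le\Delta,\qquad D_{\lambda'}(x,x')\le\mu\Delta^2.
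\end{equation}

\medskip\noindent\textbf{The pointwise bound:} The log-ratio is affine in $u$ and has mean $\KL(p\|p')$ under $p$. Hence
\begin{equation}\label{eq:ratio}
\log\frac{p(u)}{p'(u)}=\KL(p\|p')+\frac1\mu\ip{\theta'-\theta}{u-x}.
\end{equation}
Split
\[
\theta'-\theta=\big[\theta'-\nabla\hat F_{\lambda'}(x')\big]+\big[\nabla\hat F_{\lambda'}(x')-\nabla\hat F_{\lambda'}(x)\big]+\big[\nabla\hat F_{\lambda'}(x)-\nabla\hat F_\lambda(x)\big].
\]
The first bracket has dual norm at most $2L/n\le\mu\Delta$. The third has dual norm at most $L\Delta$ by \eqref{eq:three}. For the second, note that $D_{\lambda'}(\cdot,x')$ is nonnegative and $H$-smooth on $\cX$. For $t\in(0,1]$,
\[
0\le D_{\lambda'}(x+t(u-x),x')\le\mu\Delta^2+t\ip{\nabla\hat F_{\lambda'}(x)-\nabla\hat F_{\lambda'}(x')}{u-x}+\frac{Ht^2}2.
\]
Choosing $t=\Delta\sqrt{\mu/(H+\mu)}\le1$ gives
\[
\ip{\nabla\hat F_{\lambda'}(x')-\nabla\hat F_{\lambda'}(x)}{u-x}\le\tfrac32\Delta\sqrt{\mu(H+\mu)}.
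\]
Insert the three bounds into \eqref{eq:ratio}, and use $\KL(p\|p')\le\Delta^2\le\Delta$ and $L/\mu\ge1$:
\[
\log\frac{p(u)}{p'(u)}\le\Delta\Big(\frac72+\frac L\mu+\frac32\sqrt{H/\mu}\Big)\le5Q\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:con}}\label{app:con}
\begin{proof}
For $\tau\in[-L,L]$, let $R_\tau=\max\{F_0-\tau,F_1,\dots,F_m\}$. Theorem~\ref{thm:max} applies to $R_\tau$ with $2L$ in place of $L$. To \emph{test} $\tau$, run Algorithm~\ref{alg:reg} on fresh data to obtain $x_\tau$. Then evaluate the empirical version of $R_\tau(x_\tau)$ on another fresh sample of size $n'$, add Laplace noise of scale $4L/(n'\epsilon)$, and accept if the result is at most $2\alpha$. A sample of the size in Theorem~\ref{thm:max} makes this estimate $\alpha$-accurate with the same confidence. We perform $I=1+\lceil\log_2(2L/\alpha)\rceil$ tests and give each of the $2I$ steps failure probability $\beta/(2I)$. Each record is used by one $(\epsilon,\delta)$-DP step, so the whole procedure is $(\epsilon,\delta)$-DP.

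Suppose no step fails. If $\tau$ is accepted, then $R_\tau(x_\tau)\le3\alpha$. If $\tau\ge\OPT$, then $\min R_\tau\le0$, so $R_\tau(x_\tau)\le\alpha$ and $\tau$ is accepted. Test $\tau=L$ first and then bisect $[-L,L]$, keeping an accepted upper endpoint and a lower endpoint that is at most $\OPT$. The final upper endpoint satisfies $\tau\le\OPT+\alpha$, and we return its point $x_\tau$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lb}}

\subsection{Auxiliary Lemmas}\label{app:aux}
Both lemmas are standard, and we include proofs for completeness. The first is a form of Kashin's theorem.

\begin{lem}\label{lem:kashin}
For every $r\ge1$ there are $a_1,\dots,a_{64r}\in\{-1,1\}^r$ with $\frac1{64r}\sum_i|\ip{a_i}v|\ge\frac14\norm v_2$ for all $v\in\mathbb R^r$.
\end{lem}
\begin{proof}
Draw the $a_i$ independently and uniformly. For a unit vector $v$, Khintchine's inequality gives $\E|\ip{a_1}v|\ge1/2$. By symmetrization and contraction, with independent signs $\tau_i$,
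\[
\E\sup_{\norm v_2=1}\Big(\E|\ip{a_1}v|-\frac1{64r}\sum_i|\ip{a_i}v|\Big)\le2\,\E\Big\|\frac1{64r}\sum_i\tau_ia_i\Big\|_2\le\frac14.
\]
Some realization therefore has the stated property.
\end{proof}

\begin{lem}\label{lem:transport}
Let $Y,Y'$ take values in $[-2,2]$, and let $Y'$ be $\sigma^2$-sub-Gaussian. If $\Pr[Y\in E]\le e^{\epsilon'}\Pr[Y'\in E]+\delta'$ for all events $E$, then $\E Y\le\sqrt{2\sigma^2\epsilon'}+4\delta'$.
\end{lem}
\begin{proof}
Let $P,P'$ be the two laws. The measure $\min\{P,e^{\epsilon'}P'\}$ has mass at least $1-\delta'$. Since $e^{\epsilon'}P'$ has mass at least $1$, we can enlarge this minimum to a probability measure $P''\le e^{\epsilon'}P'$. Then $\TV(P,P'')\le\delta'$ and $\KL(P''\|P')\le\epsilon'$. By the Donsker--Varadhan inequality, the mean of $P''$ is at most $\inf_{t>0}(\epsilon'/t+t\sigma^2/2)=\sqrt{2\sigma^2\epsilon'}$. The means of $P$ and $P''$ differ by at most $4\delta'$.
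\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}
\begin{proof}
Set
\[
\gamma=\frac{16\alpha}L\le1,\qquad\kappa=10^{-4}\min\{B,\log(1/\delta)\},\qquad M=\Big\lfloor\frac{\epsilon\gamma n}{\kappa}\Big\rfloor+1.
\]
Draw $\theta\in[-1,1]^d$ with independent coordinates, where $(1+\theta_j)/2\sim\mathrm{Beta}(s,s)$. Given $\theta$, draw independent $Z_1,\dots,Z_M\in\{-1,1\}^d$, each with independent coordinates and mean $\theta$. Let $\bar Z$ be their average. A record from $\cP$ is $0$ with probability $1-\gamma$, and otherwise is $Z_i$ for a uniform $i\in[M]$. Thus $\Phi(x)=\pi(x)-8\alpha\ip x{\bar Z}$.

Let $x$ be the output of the algorithm. Obtain $a$ from $x$ by scaling down every block of mass above $2/B$ to mass $2/B$. Then $\norm{x-a}_1=o(x)$, $\norm a_1\le1$ and $\norm a_2^2\le2/B$. We bound $\E\ip a{\bar Z-\theta}$ from both sides.

\medskip\noindent\textbf{Accuracy forces correlation:} Since $\pi$ is balancing, $\Phi(x)\ge-8\alpha\ip a{\bar Z}$. Let $U$ be the average over blocks of the largest coordinate of $\bar Z$ in the block. Putting mass $1/B$ on these coordinates shows $\min\Phi\le-8\alpha U$. The accuracy assumption therefore gives $\E\ip a{\bar Z}\ge\E U-1/8$.

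A $\mathrm{Beta}(s,s)$ variable is the median of $2s-1$ independent uniform variables. It is at least $3/4$ if the first $s$ of them are, so $\Pr[\theta_j\ge1/2]\ge4^{-s}$. Each block thus contains such a coordinate with probability at least $1-e^{-2}$. By Jensen's inequality given $\theta$, we get $\E U\ge\frac12(1-e^{-2})-e^{-2}\ge\frac14$. Hence $\E\ip a{\bar Z}\ge1/8$.

Given $Z_1,\dots,Z_M$, the vector $a$ is independent of $\theta$, and the posterior mean of $\theta$ is $\frac M{M+2s}\bar Z$. Consequently,
\begin{equation}\label{eq:corrlow}
\E\ip a{\bar Z-\theta}=\frac{2s}{M+2s}\,\E\ip a{\bar Z}\ge\frac{s}{4(M+2s)}.
\end{equation}

\medskip\noindent\textbf{Privacy limits correlation:} Fix $i\in[M]$. Condition on the choices that assign each record to $0$ or to an index in $[M]$, and let $\nu$ be the number of records assigned to $i$. Let $a'$ be the vector obtained when these records are replaced by one independent copy of $Z_i$, drawn with the same $\theta$. Put $Y=\ip a{Z_i-\theta}$ and $Y'=\ip{a'}{Z_i-\theta}$. Both lie in $[-2,2]$. Given $\theta$, the vectors $a'$ and $Z_i$ are independent, so $Y'$ is $(2/B)$-sub-Gaussian. Group privacy holds for every value of $\theta$, the $Z_l$ and the copy, and hence also after averaging over them. Lemma~\ref{lem:transport} then bounds the conditional mean of $Y$ by
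\[
2\sqrt{\nu\epsilon/B}+4\nu e^{\nu\epsilon}\delta.
\]
Now $\nu\sim\mathrm{Bin}(n,\gamma/M)$, so $\epsilon\,\E\nu\le\kappa$. Since $e^{2\epsilon}-1\le7\epsilon$ for $\epsilon\le1$, we have $\E[\nu e^{\nu\epsilon}]\le\E[e^{2\nu\epsilon}]/\epsilon\le e^{7\kappa}/\epsilon$. The choice of $\kappa$ and the assumption on $\delta$ give
\[
\frac{4\delta e^{7\kappa}}\epsilon\le\frac{4\sqrt\delta}\epsilon\le\frac{1}{100\sqrt B}\le\sqrt{\kappa/B}.
\]
Averaging over the assignments and over $i$, we obtain
\begin{equation}\label{eq:corrhigh}
\E\ip a{\bar Z-\theta}\le3\sqrt{\kappa/B}.
\end{equation}

\medskip\noindent\textbf{Combining the bounds:} Inequalities \eqref{eq:corrlow} and \eqref{eq:corrhigh} give $M+2s\ge\frac s{12}\sqrt{B/\kappa}$. Since $\sqrt{B/\kappa}\ge100$, we have $2s+1\le\frac s{24}\sqrt{B/\kappa}$, and so
\[
\frac{\epsilon\gamma n}\kappa\ge M-1\ge\frac s{24}\sqrt{B/\kappa}.
\]
Finally, $\sqrt{B\kappa}=\Gamma_\delta(B)/100$, which yields $n\ge\dfrac{Ls\,\Gamma_\delta(B)}{38400\,\alpha\epsilon}$.
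\end{proof}

\end{document}
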